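\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\mz}{\mathbf{z}}
\newcommand{\ma}{\mathbf{a}}
\newcommand{\mb}{\mathbf{b}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\ml}{\boldsymbol{\lambda}}
\newcommand{\dif}{\,\mathrm{d}}

\title{Fully symmetric kernel quadrature from uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of a kernel quadrature rule with $n$ nodes are determined by $n$ linear equations. Karvonen and Särkkä proved that, for a fully symmetric problem whose nodes form $J$ fully symmetric sets, a non-singular system of $J$ equations suffices. Their proof analyses the blocks of the kernel matrix and lifts solutions of the small system to the large one. In this article we give a simpler proof that runs in the opposite direction. By uniqueness, the large system has a symmetric solution for every symmetric right-hand side. The small system is therefore solvable for every right-hand side, and all assertions of the theorem follow. No auxiliary lemmas are needed.
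\end{abstract}

\section{Introduction}

Consider the integral of a function $f$ against a measure $\mu$ on a set $\Omega\subset\R^d$. Given a set $\X\subset\Omega$ of $n$ nodes and a weight $w(\mz)\in\R$ for each node, one approximates the integral by the quadrature rule
\begin{equation*}
Q(f)=\sum_{\mz\in\X}w(\mz)f(\mz)\approx\int_\Omega f\dif\mu .
\end{equation*}
A \emph{kernel quadrature rule} uses the weights that minimise the worst-case error in a reproducing kernel Hilbert space; see \cite{MK} for a recent survey. Finding these weights generally requires solving a dense $n\times n$ linear system.

Karvonen and Särkkä \cite[Theorem~3.6]{KS} showed that much less is required when the domain, measure, kernel and node set are invariant under permutations and sign changes of coordinates. If the nodes form $J$ orbits, then each orbit carries a single weight, and these $J$ weights solve a non-singular system whose matrix $\mS$ consists of row sums of blocks of the kernel matrix $\mK$. After checking that the kernel mean is symmetric, they argue in four steps:
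\begin{enumerate}
\item[(a)] the rows of each block of $\mK$ are rearrangements of one another, so that $\mS$ is well defined;
\item[(b)] every equation $\mS\ma=\mb$ lifts to an equation for $\mK$;
\item[(c)] $\mS$ is non-singular, since a null vector would lift to one of $\mK$;
\item[(d)] the solution of the small system lifts to the unique solution of the large one.
\end{enumerate}
Karvonen, Särkkä and Oates \cite{KSO} later extended the theorem to Bayes--Sard and multi-output cubature, and gave a shorter proof that the row sums agree \cite[Lemma~4]{KSO}. The argument above, with their lemma in place of (a), is the simplest earlier proof known to us.

In this article we start from the large system and let its right-hand side range over \emph{all} symmetric vectors. Each solution is symmetric because it is unique, so it yields a solution of the small system. This has the following advantages:
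\begin{itemize}
\item Nothing is lifted. The small system is obtained by keeping $J$ of the $n$ equations, and the other $n-J$ never have to be recovered.
\item Non-singularity needs no argument of its own, because the small system has been solved for every right-hand side.
\item Equality of the row sums, on which the earlier proof rests, is never used. It comes out as a consequence.
\end{itemize}

The ingredients are old. That a unique solution inherits the symmetries of its problem is folklore. The use of invariance in cubature goes back at least to Sobolev \cite{Sobolev}; see also \cite{Waldron}. Matrices of block row sums are familiar as quotient matrices of equitable partitions \cite[Section~9.3]{GR}, and linear systems that commute with a permutation group have a general theory \cite{AM}. The one-line change of variables that we apply to the kernel mean is that of \cite[Lemma~3.5]{KS} and \cite[Lemma~2.1]{FHNWW}. Our contribution is only the observation that the uniqueness argument proves the entire theorem once the right-hand side is left free.

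\section{Kernel quadrature}\label{sec:kq}

This section recalls the linear system for the weights, which is also the starting point in \cite{KS}.

Let $k\colon\Omega\times\Omega\to\R$ be a positive-definite kernel, so that the symmetric matrix $\mK=(k(\mx,\mz))_{\mx,\mz\in\X}$ is positive-definite for every finite $\X\subset\Omega$. As usual, $k$ is taken to be measurable with $\int_\Omega\sqrt{k(\mx,\mx)}\dif\mu(\mx)<\infty$. The \emph{kernel mean}
\begin{equation*}
k_\mu(\mx)=\int_\Omega k(\mx,\mz)\dif\mu(\mz)
\end{equation*}
is then defined everywhere. The worst-case error $e(Q)$ of $Q$ over the unit ball of the reproducing kernel Hilbert space of $k$ is given by the standard formula
\begin{equation*}
e(Q)^2=\int_\Omega k_\mu\dif\mu-2\sum_{\mx\in\X}w(\mx)k_\mu(\mx)+\sum_{\mx,\mz\in\X}w(\mx)k(\mx,\mz)w(\mz).
\end{equation*}
The kernel quadrature rule $Q_k$ minimises this strictly convex quadratic. Its weights are thus the unique solution $w\colon\X\to\R$ of
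\begin{equation}\label{eq:weights}
\sum_{\mz\in\X}k(\mx,\mz)w(\mz)=k_\mu(\mx)\qquad\text{for all }\mx\in\X.
\end{equation}

\section{Fully symmetric kernel quadrature}

We first describe the symmetry assumptions of \cite{KS} and then state and prove the theorem.

\subsection{Fully symmetric sets}

Let $G$ be the group of $d\times d$ signed permutation matrices. Its elements act on $\R^d$ by permuting coordinates and changing their signs.

\begin{definition}
The \emph{fully symmetric set} generated by $\ml\in\R^d$ is the orbit $[\ml]=\{\mP\ml:\mP\in G\}$.
\end{definition}

Being orbits, distinct fully symmetric sets are disjoint, and every $\mP\in G$ permutes the points of each of them.

\subsection{Fully symmetric domains, measures and kernels}

\begin{assumption}\label{ass}
For every $\mP\in G$ and all $\mx,\mz\in\Omega$:
\begin{enumerate}
\item[(i)] the domain satisfies $\mP\Omega=\Omega$;
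\item[(ii)] the Lebesgue density $f_\mu$ of $\mu$ satisfies $f_\mu(\mP\mx)=f_\mu(\mx)$;
\item[(iii)] the positive-definite kernel $k$ satisfies $k(\mP\mx,\mP\mz)=k(\mx,\mz)$.
\end{enumerate}
\end{assumption}

Since $\lvert\det\mP\rvert=1$, conditions (i) and (ii) imply that $\mz\mapsto\mP\mz$ preserves $\mu$.

\subsection{The reduced linear system}

\begin{theorem}[Karvonen and Särkkä]\label{thm}
Let Assumption~\ref{ass} hold and let $\X\subset\Omega$ be the union of distinct fully symmetric sets $[\ml^1],\dots,[\ml^J]$. Choose any points $\mx^i\in[\ml^i]$ and define $\mS\in\R^{J\times J}$ by
\begin{equation*}
S_{ij}=\sum_{\mz\in[\ml^j]}k(\mx^i,\mz).
\end{equation*}
Then $\mS$ is non-singular and does not depend on the choice of the $\mx^i$, and
\begin{equation*}
Q_k(f)=\sum_{j=1}^J a_j\sum_{\mz\in[\ml^j]}f(\mz),
\qquad\text{where}\qquad
\mS\ma=\big(k_\mu(\ml^1),\dots,k_\mu(\ml^J)\big)^{\mathsf T}.
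\end{equation*}
\end{theorem}

\begin{proof}
Take any $\mb\in\R^J$. As $\mK$ is non-singular, exactly one $u\colon\X\to\R$ satisfies
\begin{equation}\label{eq:free}
\sum_{\mz\in\X}k(\mx,\mz)u(\mz)=b_i\qquad\text{for all $i$ and all }\mx\in[\ml^i].
\end{equation}
For $\mP\in G$, the function $\mz\mapsto u(\mP\mz)$ is also a solution, because for $\mx\in[\ml^i]$
\begin{equation}\label{eq:sub}
\sum_{\mz\in\X}k(\mx,\mz)u(\mP\mz)=\sum_{\mz\in\X}k(\mP\mx,\mP\mz)u(\mP\mz)=\sum_{\mz\in\X}k(\mP\mx,\mz)u(\mz)=b_i .
\end{equation}
Hence it equals $u$. So $u$ takes a single value $a_j$ on each $[\ml^j]$, and the equations \eqref{eq:free} at $\mx^1,\dots,\mx^J$ read $\mS\ma=\mb$. Since $\mb$ was arbitrary, the square matrix $\mS$ is non-singular. Its inverse $\mb\mapsto\ma$ was constructed without reference to the $\mx^i$, so $\mS$ does not depend on them.

Finally, $k_\mu(\mP\ml^i)=\int_\Omega k(\mP\ml^i,\mP\mz)\dif\mu(\mz)=k_\mu(\ml^i)$ because $\mP$ preserves $\mu$. The choice $b_i=k_\mu(\ml^i)$ therefore turns \eqref{eq:free} into \eqref{eq:weights}, and the $a_j$ are then the weights of $Q_k$.
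\end{proof}

\begin{remark}
Positive-definiteness entered the proof only through the non-singularity of $\mK$ at the given nodes, so the degenerate kernels of \cite[Remark~3.7]{KS} are covered. The density entered only through the invariance of $\mu$, so invariant measures without a density, which are allowed in \cite[Theorem~1]{KSO}, are covered too.
\end{remark}

\begin{remark}
The first paragraph of the proof applies unchanged to any non-singular matrix $A$ indexed by a finite set on which a group acts with $A(\mP r,\mP s)=A(r,s)$. For example, let $M$ be a finite set of monomials with even exponents that is closed under permutations of the variables, and let $G$ act on it by $\mP p=p\circ\mP^{-1}$. The Bayes--Sard system is indexed by $\X\cup M$ and has the entries
\begin{equation*}
A(\mx,\mz)=k(\mx,\mz),\qquad A(\mx,p)=A(p,\mx)=p(\mx),\qquad A(p,q)=0 .
\end{equation*}
These are invariant because $(\mP p)(\mP\mx)=p(\mx)$. The right-hand side has the entries $k_\mu(\mx)$ and $\int_\Omega p\dif\mu$, which are constant on orbits because $G$ preserves $\mu$. Whenever $A$ is non-singular, the solution is therefore constant on orbits and is determined by a non-singular system with one equation per orbit. In \cite[Section~3.2]{KSO} this reduction is prepared by four lemmas.
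\end{remark}

\section{Conclusions and discussion}

We proved the main theorem of \cite{KS} in full from one reindexed sum, one change of variables, and the fact that a surjective square matrix is invertible. The earlier proof is also elementary, so the gain lies in how much has to be verified. The identity \eqref{eq:sub} takes about as much work as the short form of step (a) in \cite{KSO}, but the lifting argument (b) and its two applications (c) and (d) disappear, together with the ordering of the nodes and the block notation.

The free right-hand side is what makes this possible. Applied to \eqref{eq:weights} alone, the uniqueness argument shows that the weights satisfy the $J$ equations. It does not show that those equations determine the weights or that $\mS$ is independent of the chosen points, and steps (a)--(c) or a substitute would still be needed. Applied to \eqref{eq:free}, the same argument constructs $\mS^{-1}$ and so settles both questions.

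\end{document}
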